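# Depth forces dependence between Bayesian neural network units, for every activation function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Width makes the hidden units of a Bayesian neural network independent, and experiments suggest that depth does the opposite. We prove that no choice of activation functions, layer normalizations or variance hyperparameters can prevent this effect. We draw a fully connected network from a conditionally Gaussian prior and measure Kendall's tau between two units as the input varies near a point. Let $\beta$ be the sum of the reciprocal widths. For small $\beta$, the least possible mean square of Kendall's tau is asymptotic to $4\beta/\pi^2$. For large $\beta$, the Jacobian of the whole layer collapses to rank one, and Kendall's tau approaches $\pm1$ with an error exponentially small in $\sqrt\beta$. This rate is optimal. Under any posterior given $N$ observations, at most $N+1$ directions survive.

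## 1 Introduction

A Bayesian neural network turns an input $g^{(0)}=x\in\mathbb R^d$ into pre-activations $g^{(\ell)}\in\mathbb R^{H_\ell}$ and post-activations $h^{(\ell)}$ through

$$g^{(\ell)}=W^{(\ell)\top}h^{(\ell-1)},\qquad h^{(\ell)}=\phi_\ell(g^{(\ell)}),\tag{1}$$

where the weights $W^{(\ell)}$ are random. Here $\phi_\ell$ is a map between Euclidean spaces. It need not act coordinatewise, and it may depend on the layer, the widths and the depth. This covers shaped activations, gating and layer normalization. Biases are obtained by appending a constant coordinate to $\phi_\ell$. The depth-to-width ratio of the first $L$ layers is

$$\beta=\sum_{\ell=1}^L\frac1{H_\ell}.$$

At fixed depth, Gaussian weights make the units converge to independent Gaussian processes as the widths grow (Neal, 1996; Matthews et al., 2018). At finite width, Vladimirova et al. (2021) studied two units at a fixed input, with the weights as the source of randomness. They proved that Kendall's tau and Spearman's rho vanish, and observed in ReLU networks that width and depth have opposite effects on the dependence that remains.

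Is this trade-off a property of particular activation functions, or is it unavoidable? One input cannot settle the question. With $\phi_\ell(g)=g/|g|$ and i.i.d. Gaussian weights, the pre-activations at a fixed input are exactly independent at every depth.

We therefore treat units as features, and ask whether two of them move together when the input moves. In this sense the trade-off is unavoidable. Section 2 gives bounds that depend on the architecture only through $\beta$. Section 3 shows that they are sharp for both small and large $\beta$. Section 4 compares them with earlier work.

## 2 Dependence properties

We consider priors of the form

$$W^{(\ell)\top}=S_\ell Z_\ell\Sigma_\ell^{1/2}.\tag{2}$$

The $Z_\ell$ are independent matrices with i.i.d. standard Gaussian entries, the $S_\ell$ are positive diagonal matrices, and the $\Sigma_\ell$ are positive definite. The hyperparameters $(S_\ell,\Sigma_\ell)_\ell$ have an arbitrary joint law and are independent of $(Z_\ell)_\ell$. The weight vector of a unit can thus follow any elliptical Gaussian scale mixture, such as a multivariate Student or Laplace law. No moments are required.

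Fix an input $x$. We assume that the $\phi_\ell$ are Borel and that, almost surely, the network is differentiable at $x$ with derivative given by the chain rule. This holds for differentiable maps, and for ReLU networks at $x\ne0$. Let $J$ be the Jacobian of $h^{(L)}$ at $x$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, completed by zeros. Its relative distance to rank one is

$$\delta(J)=\Big(\sum_{i\ge2}\sigma_i^2\Big)^{1/2}\Big/\|J\|_F .$$

All probabilities are conditional on the event $J\neq0$, which we assume has positive probability. The letters $c,C$ denote positive absolute constants.

Let $g$ and $\tilde g$ be two distinct pre-activations of layer $L+1$. Hold the weights fixed and take $X\sim\mathcal N(x,\varepsilon^2I)$. Any other covariance can be absorbed into $\phi_0$. By dominated convergence and the usual Gaussian formulas, Kendall's tau and Spearman's rho of $(g(X),\tilde g(X))$ converge, as $\varepsilon\to0$, to

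$$\tau=\frac2\pi\arcsin(\cos\theta),\qquad \rho=\frac6\pi\arcsin\Big(\frac{\cos\theta}2\Big),\tag{3}$$

where $\theta$ is the angle between $\nabla g(x)$ and $\nabla\tilde g(x)$. These coefficients are functions of the weights, and their prior means vanish by symmetry. Our main result shows that depth drives them to their extreme values. All proofs are in Appendix A.

**Theorem 2.1 (Complete dependence).** *For every network (1) with a prior (2), and every $R\ge1$,*

$$\mathbb P\big(\delta(J)\ge e^{-R}\big)\le\frac{CR}{\sqrt\beta},\qquad \mathbb P\big(1-|\tau|\ge e^{-R}\big)\le\frac{CR}{\sqrt\beta}.$$

*Moreover, $\mathbb E|\tau|\ge1-C/\sqrt\beta$.*

So when $\beta$ is large, the whole layer responds to essentially one input direction near $x$. The next theorem gives the dependence that is already present before this collapse.

**Theorem 2.2 (Least possible dependence).** *For every network (1) with a prior (2),*

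$$\mathbb E\tau^2\ge c\min(1,\beta)\qquad\text{and}\qquad\mathbb E\tau^2\ge\frac4{\pi^2}\,\beta\,\big(1-C\beta^{1/7}\big).$$

Data can undo only a limited part of the collapse. By a *posterior given $N$ observations* we mean any probability measure whose density with respect to the prior is a function of the hyperparameters and of the units at $N$ fixed inputs $x_1,\dots,x_N$. The likelihood and the labels are arbitrary, and the network may have further layers above layer $L$. The prior is included, with $N=0$.

**Theorem 2.3 (Posterior dependence).** *Consider a network (1) with a prior (2), and any posterior given $N$ observations. Under this posterior, for every $k\ge N+3$ and with $j=k-N-1$,*

$$\mathbb E\,\frac{\sigma_k}{\sigma_1}\le C\exp\Big(-\frac{j(j^2-1)}{6k^2}\,\beta\Big).$$

*Moreover, for every $u>0$,*

$$\mathbb P(\sigma_{N+2}\ge u\,\sigma_1)\le C_{N,u}/\sqrt\beta,$$

*where $C_{N,u}$ depends only on $N$ and $u$.*

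**Remark 2.1.** The difficulty is that the derivative of an activation function depends on the weights, so it can partly cancel their noise. Even after conditioning on the forward pass, each layer has one direction that it transmits without noise, and the factors of $J$ obey no norm bounds. The key step, Lemma A.2, extracts from every layer a Wishart factor that is independent of all the other factors of the product.

### 2.1 Corollaries

Theorem 2.1 determines the limit law of the concordance coefficients.

**Corollary 2.1.** *Along any sequence of networks (1) with priors (2) and $\beta\to\infty$, the pair $(\tau,\rho)$ converges in law to the uniform distribution on $\{(1,1),(-1,-1)\}$.*

Theorem 2.3 bounds the stable rank of $J$, which counts the effectively distinct units of the layer near $x$.

**Corollary 2.2.** *Under any posterior given $N$ observations,*

$$\mathbb E\,\frac{\sigma_k}{\sigma_1}\le Ce^{-k\beta/64}\quad\text{for }k\ge2N+3,\qquad\quad\mathbb E\,\frac{\|J\|_F^2}{\sigma_1^2}\le2N+2+\frac C\beta .$$

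## 3 Examples

Two solvable networks with standard Gaussian weights show that Theorems 2.1 and 2.2 are sharp.

**Proposition 3.1 (Linear networks).** *If every $\phi_\ell$ is the identity and $\beta+1/d\to0$, then*

$$\mathbb E\tau^2\le\big(4/\pi^2+o(1)\big)(\beta+1/d).$$

Hence, when $\beta\to0$ and $d\beta\to\infty$, the infimum of $\mathbb E\tau^2$ over all maps $\phi_\ell$ and all priors (2) is asymptotic to $4\beta/\pi^2$. Linear networks attain it.

For large $\beta$, linear networks are no longer the best. At fixed width, their ratio $\sigma_2/\sigma_1$ decays exponentially in $\beta$ (Newman, 1986). A tuned normalization slows this down to the rate of Theorem 2.1.

**Proposition 3.2 (Radial normalization).** *There is an absolute constant $R_0$ with the following property. Let $d=2$, $|x|=1$, $L\ge2$ and $H_1=\dots=H_L\ge2$. There are exponents $\alpha_\ell>0$ such that, for $\phi_\ell(g)=|g|^{\alpha_\ell-1}g$,*

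$$\mathbb P\big(1-|\tau|\ge e^{-R}\big)\ge\frac{cR}{\sqrt\beta}\qquad\text{for all }R_0\le R\le\sqrt\beta .$$

## 4 Discussion

We determined how far the design of the nonlinearity can reduce the dependence between hidden units. It gains nothing at first order in $\beta$. At large $\beta$, it can delay complete dependence but cannot prevent it.

**Representation learning.** Rank-one collapse of the Jacobian is known for linear networks (Newman, 1986; Hanin and Paouris, 2021), and Haas et al. (2026) study the separation of singular values in networks with fixed gates. Feng et al. (2022) propose loss of rank as a general principle. They prove collapse to rank one under the assumption that the layer Jacobians are independent standard Gaussian matrices. Theorem 2.1 proves it for the actual Jacobian of a network with arbitrary nonlinearities. On the posterior side, Hanin and Zlokapa (2023) identify $N\beta$ as the effective depth of a linear network. By Corollary 2.2, the same quantity controls the spectrum beyond index $2N+2$ for every activation function.

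**Width-depth trade-off.** The role of $\beta$ is known for ReLU networks (Hanin and Nica, 2020), for shaped activations (Li et al., 2022), and in expansions in the inverse width (Roberts et al., 2022). Pennington et al. (2017, 2018) take the width to infinity first, and find that Gaussian weights spread the Jacobian spectrum for every coordinatewise activation. Their formulas predict the leading term of Theorem 2.2 in that limit, but do not reach the regime of Theorem 2.1. Our bounds hold at every finite width and depth, uniformly over the nonlinearities.

**Random matrix products.** Non-stationary products have exponentially separated singular values under non-degeneracy and uniform boundedness or moment assumptions (Gorodetski and Kleptsyn, 2022; Atnip et al., 2023; Bednarski et al., 2025). These assumptions are not available here, and Proposition 3.2 shows that a uniform exponential rate for $\sigma_2/\sigma_1$ is false.

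**Scope.** The results are local in the input. They hold at each $x$, but the neighborhood on which a network is close to its linearization may shrink with depth. They do not cover skip connections, shared weights or orthogonal weights. Some restriction of this kind is needed, since the Jacobian of an orthogonal linear network is an isometry at every depth.

## A Bayesian neural network properties

For a matrix $Y$, write $q_k(Y)=\sigma_k(Y)/\sigma_1(Y)$, with $q_k(Y)=0$ if the rank of $Y$ is less than $k$. Let $\mathrm{GL}_k^+$ be the group of real $k\times k$ matrices with positive determinant. A *standard Gaussian* matrix has i.i.d. $\mathcal N(0,1)$ entries. Set $r=N+1$.

### A.1 Factorization

Let $\mathcal F$ be generated by the hyperparameters and by all pre-activations at $x,x_1,\dots,x_N$. The first lemma is the usual Gaussian conditioning argument, as in Bolthausen (2014).

**Lemma A.1.** *Under any posterior given $N$ observations, the conditional law of $J$ given $\mathcal F$ is that of*

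$$DA_L\cdots A_1,\qquad A_\ell=M_\ell+Z'_\ell K_\ell,\qquad\operatorname{rank}M_\ell\le r.\tag{4}$$

*Here $D,M_\ell,K_\ell$ are $\mathcal F$-measurable. The $Z'_\ell$ are standard Gaussian matrices with $H_\ell$ rows, independent of each other and of $\mathcal F$.*

*Proof.* The posterior density is $\mathcal F$-measurable, so it suffices to treat the prior. By the chain rule, $J=D_LZ_LD_{L-1}\cdots Z_1D_0$. The $\mathcal F$-measurable matrices $D_\ell$ collect the hyperparameters and the derivatives of the $\phi_\ell$.

Let $\Pi_\ell$ be the orthogonal projection onto the span of the vectors $\Sigma_\ell^{1/2}h^{(\ell-1)}$ at the $r$ inputs. Both $\Pi_\ell$ and $Z_\ell\Pi_\ell$ are $\mathcal F$-measurable. Replace each $Z_\ell$ by $Z_\ell\Pi_\ell+Z_\ell'(I-\Pi_\ell)$. Given the hyperparameters and all lower layers, this matrix is standard Gaussian, so the law of the network is unchanged. The pre-activations at the $r$ inputs keep their values. This gives (4), with $D=D_L$, $M_\ell=Z_\ell\Pi_\ell D_{\ell-1}$ and $K_\ell=(I-\Pi_\ell)D_{\ell-1}$. ∎

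A polynomial in the $Z'_\ell$ is either identically zero or almost surely nonzero. Hence $\{J\ne0\}$ belongs to $\mathcal F$ up to a null set, and conditioning on it preserves (4). It therefore suffices to prove bounds that are uniform over deterministic $D,M_\ell,K_\ell$.

For $H\ge j$, let $\nu_{j,H}$ be the law of $O(X^\top X)^{1/2}$, where $X$ is an $H\times j$ standard Gaussian matrix and $O$ is independent and uniform on $\mathrm{SO}(j)$. This law is invariant under left and right multiplication by $\mathrm{SO}(j)$. For $j=1$, it is the chi distribution $\chi_H$.

**Lemma A.2.** *Let $J$ have the form (4), let $k=r+j$ with $j\ge1$, and fix a $d\times k$ matrix $\Gamma$. Either $J\Gamma$ has rank less than $k$ almost surely, or it has the same singular values as*

$$B=G_L\widehat T_LG_{L-1}\cdots G_1\widehat T_1G_0,\qquad\widehat T_\ell=\operatorname{diag}(I_r,T_\ell).\tag{5}$$

*Here the $G_\ell$ are random elements of $\mathrm{GL}_k^+$, and the $T_\ell\sim\nu_{j,H_\ell}$ are independent of each other and of the whole sequence $(G_0,\dots,G_L)$.*

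*Proof.* Since $\det(\Gamma^\top J^\top J\Gamma)$ is a polynomial, we may assume that $J\Gamma$ has rank $k$ almost surely. In particular, every $H_\ell\ge k$. Starting from $U_0=\Gamma$, we construct matrices $U_\ell$ with $k$ columns such that

$$A_\ell U_{\ell-1}=U_\ell\widehat T_\ell G_{\ell-1}.\tag{6}$$

Condition on the first $\ell-1$ steps and write $U=U_{\ell-1}$. The kernel of $M_\ell U$ contains a subspace $E$ of dimension $j$. The map $K_\ell U$ is injective on $E$, because $A_\ell U$ is injective. Hence

$$E'=\{f\in\mathbb R^k:K_\ell Uf\perp K_\ell UE\}$$

is a complement of $E$. Choose $F=[F_1,F_2]\in\mathrm{GL}_k^+$ such that the columns of $F_1$ span $E'$, those of $F_2$ span $E$, and $K_\ell UF_2$ has orthonormal columns. Gaussian elimination and Gram–Schmidt make $F$ a Borel function of $U$.

Then $A_\ell UF=[V,X]$, where

$$V=M_\ell UF_1+Z_\ell'K_\ell UF_1,\qquad X=Z'_\ell K_\ell UF_2 .$$

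The matrix $X$ is standard Gaussian. It is independent of $V$, because the two involve $Z'_\ell$ on orthogonal subspaces. Take a fresh uniform $O\in\mathrm{SO}(j)$, and put $T_\ell=O(X^\top X)^{1/2}$ and $Q=XT_\ell^{-1}$. By the left orthogonal invariance of $X$, the matrix $Q$ is a uniform orthonormal frame independent of $T_\ell$. Now (6) holds with $U_\ell=[V,Q]$ and $G_{\ell-1}=F^{-1}$.

Given the previous steps, $U_\ell$ and $T_\ell$ are independent. The law of $U_\ell$ depends only on $U_{\ell-1}$, and the law of $T_\ell$ is always $\nu_{j,H_\ell}$. So the joint law of the two sequences is the product of the law of the Markov chain $(U_\ell)$ and of $\bigotimes_\ell\nu_{j,H_\ell}$.

Finally, set $G_L=(U_L^\top D^\top DU_L)^{1/2}$. Each $G_\ell$ is a function of $U_\ell$, and iterating (6) gives $\Gamma^\top J^\top J\Gamma=B^\top B$. ∎

### A.2 Products of matrices

We now bound the products (5) for deterministic $G_\ell$. We use unitary representations, in which these uncontrolled factors become isometries. This idea goes back to Furstenberg (1963) and Virtser (1979).

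When $j=1$ there is no spectral gap, and we adapt the argument of Nash (1958). Write $a_t=\operatorname{diag}(1,\dots,1,e^t)$.

**Lemma A.3.** *Let $\pi$ be a continuous unitary representation of $\mathrm{GL}_k^+$, and let $v$ be a unit vector such that $\Psi(G)=\langle\pi(G)v,v\rangle\ge0$ for all $G$. Suppose that, for some $\Lambda\ge1$,*

$$\int_{\mathbb R}\Psi(Ga_tG')\,\mathrm dt\le\Lambda\qquad\text{for all }G,G'\in\mathrm{GL}_k^+.$$

*Then every product (5) with $j=1$ satisfies $\mathbb E\Psi(B)\le4\Lambda/\sqrt\beta$.*

*Proof.* The product formula for the gamma function gives

$$\big|\mathbb E\chi_H^{i\xi}\big|^2=\prod_{n\ge0}\Big(1+\frac{\xi^2}{(H+2n)^2}\Big)^{-1}\le\Big(1+\frac{\xi^2}{2H}\Big)^{-1}.\tag{7}$$

Consider a vector $u=\mathbb E\,\pi(G)v$, for some random matrix $G$, and let $m=\|u\|^2\in(0,1]$. The function $\psi(t)=\langle\pi(a_t)u,u\rangle$ is continuous and positive definite. It equals $\mathbb E\Psi(G'^{-1}a_tG)$, where $G'$ is an independent copy of $G$, so its $L^1$ norm is at most $\Lambda$. By Bochner's theorem and Fourier inversion,

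$$\psi(t)=\int e^{it\xi}f(\xi)\,\mathrm d\xi,\qquad0\le f\le\Lambda/4,\qquad\int f=m.$$

Apply one more averaged factor: let $u'=\mathbb E\,\pi(a_{\log\chi_H})u$. Its squared norm is

$$m'=\int\big|\mathbb E\chi_H^{i\xi}\big|^2f(\xi)\,\mathrm d\xi .$$

At least half of the mass of $f$ lies in $\{|\xi|\ge m/\Lambda\}$. On this set, the right side of (7) is at most $1-m^2/(4\Lambda^2H)$. Therefore

$$m'\le m\Big(1-\frac{m^2}{8\Lambda^2H}\Big),\qquad\text{and so}\qquad\frac1{m'^2}\ge\frac1{m^2}+\frac1{4\Lambda^2H}.\tag{8}$$

The vector $u'$ has the same form as $u$. Applying $\pi(G_\ell)$ preserves both this form and the norm. Hence (8) can be iterated along a product. The same holds for inverse products, since (7) is even in $\xi$.

The claim is trivial for $\beta<2$. Otherwise, split $B=B''B'$ into two consecutive blocks, each with $\sum1/H_\ell\ge(\beta-1)/2\ge\beta/4$. By (8), the vectors $\mathbb E\,\pi(B')v$ and $\mathbb E\,\pi(B''^{-1})v$ have squared norms at most $4\Lambda/\sqrt\beta$. Their inner product is $\mathbb E\Psi(B)$. ∎

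The sharp dependence on $R$ in Theorem 2.1 comes from the slowly decaying positive definite kernels of the hyperbolic plane; see Faraut and Harzallah (1974).

**Lemma A.4.** *If $k=2$ and $j=1$, then $\mathbb E\,q_2(B)^s\le32/(s\sqrt\beta)$ for $0<s\le1$.*

*Proof.* On the upper half-plane, define

$$\kappa(z,w)=\Big(\frac{4\operatorname{Im}z\operatorname{Im}w}{|z-\bar w|^2}\Big)^s .$$

The kernel $(-i(z-\bar w))^{-s}$ is a positive multiple of $\int_0^\infty y^{s-1}e^{iyz}\overline{e^{iyw}}\,\mathrm dy$, so it is positive definite. By the Schur product theorem, so is $\kappa$. Also $\kappa(z,z)=1$, and $\kappa$ is invariant under the Möbius action of $\mathrm{GL}_2^+$. This group therefore acts unitarily on the reproducing kernel Hilbert space of $\kappa$. For $v=\kappa(\cdot,i)$, the singular value decomposition gives

$$\Psi(B)=\kappa(B\cdot i,i)=\Big(\frac{4q_2(B)}{(1+q_2(B))^2}\Big)^s\ge q_2(B)^s .$$

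If $z,w$ have arguments $\vartheta,\vartheta'$ and $y=\log(|z|/|w|)$, then

$$\frac{|z-\bar w|^2}{4\operatorname{Im}z\operatorname{Im}w}=\frac{(\cosh y-1)+(1-\cos(\vartheta+\vartheta'))}{2\sin\vartheta\sin\vartheta'}\ge\frac{\cosh y-1}2+1\ge\frac{e^{|y|}}4 .$$

The matrix $a_t$ acts by $z\mapsto e^{-t}z$. Hence

$$\int\Psi(Ga_tG')\,\mathrm dt=\int\kappa\big(e^{-t}(G'\cdot i),\,G^{-1}\cdot i\big)\,\mathrm dt\le\int4^se^{-s|y|}\,\mathrm dy\le\frac8s .$$

Lemma A.3 concludes the proof. ∎

For larger $k$ we use the Harish-Chandra function. Let $b_i=(k+1-2i)/2$ for $1\le i\le k$, so that $\sum b_i=0$ and $\sum b_i^2=k(k^2-1)/12$. For a matrix $Y$ with $k$ linearly independent columns, let $R_i(Y)$ be the distance from column $i$ to the span of the previous columns. Define

$$\omega(Y)=\prod_{i=1}^kR_i(Y)^{-b_i},\qquad\Xi_k(Y)=\int_{\mathrm{SO}(k)}\omega(YO)\,\mathrm dO .$$

Set $\Xi_k(Y)=0$ if the columns are linearly dependent. The function $\Xi_k$ depends only on the ratios of the singular values. We use three classical facts.

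**(F1)** Let $Q(Y)$ be the orthogonal Gram–Schmidt factor of $Y$. The formula $(\pi(G^{-1})f)(O)=\omega(GO)f(Q(GO))$ defines a unitary representation of $\mathrm{GL}_k^+$ on $L^2(\mathrm{SO}(k))$, and $\Xi_k(G)=\langle\pi(G)1,1\rangle$ (Knapp, 1986, Chapter VII). This representation is induced from the trivial representation of the upper triangular group with positive diagonal, which is amenable. Hence its restriction to any closed subgroup is weakly contained in the regular representation of that subgroup (Bekka et al., 2008, Appendices F and G).

**(F2)** Suppose that a unitary representation $\pi'$ of $\mathrm{SL}_j(\mathbb R)$ is weakly contained in the regular representation. Then $|\langle\pi'(G)u,v\rangle|\le\Xi_j(G)\|u\|\|v\|$ for all vectors $u,v$ fixed by $\mathrm{SO}(j)$ (Cowling et al., 1988, Theorem 2).

**(F3)** For a constant $C_k$, we have $\Xi_k(G)\le C_k(1-\log q_k(G))^{C_k}\prod_i\sigma_i(G)^{-b_i}$ (Knapp, 1986, Chapter VII). In particular, $\Xi_k\le C_k'\,q_k^{1/4}$ for $k\ge2$.

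**Lemma A.5.** *Let $k\ge2$. For every matrix $Y$ with $k$ columns and every symmetric $k\times k$ matrix $X$,*

$$\Xi_k(Y)\ge q_k(Y)^{k^2/8},\qquad1-\Xi_k(e^X)\le\frac k{12}\|X\|_F^2 .$$

*Proof.* The product $R_1(YO)\cdots R_i(YO)$ is at most $\sigma_1(Y)\cdots\sigma_i(Y)$, with equality for $i=k$. Since the $b_i$ decrease, summation by parts gives $\omega(YO)\ge\prod_i\sigma_i(Y)^{-b_i}$. The positive $b_i$ sum to at most $k^2/8$, which proves the first bound.

The derivative of $\pi(e^{-tX})1$ at $t=0$ is the function $O\mapsto-\operatorname{tr}(XO\operatorname{diag}(b)O^\top)$. The traceless symmetric matrices form an irreducible real representation of $\mathrm{SO}(k)$ of dimension $(k-1)(k+2)/2$. So the squared $L^2$ norm of this derivative is at most

$$\frac{k(k^2-1)/12}{(k-1)(k+2)/2}\,\|X\|_F^2\le\frac k6\|X\|_F^2 .$$

By unitarity, the derivative has the same norm at every $t$. The second bound follows from $1-\Xi_k(e^X)=\frac12\|\pi(e^X)1-1\|^2$. ∎

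**Lemma A.6.** *Every product (5) satisfies*

$$\mathbb E\,\Xi_k(B)\le\exp\Big(-\frac{j(j^2-1)}{48}\,\beta\Big)\quad\text{if }j\ge2,\qquad\quad\mathbb E\,\Xi_k(B)\le\frac{C''_k}{\sqrt\beta}\quad\text{if }j=1.$$

*Proof.* Let $j\ge2$ and $T\sim\nu_{j,H}$. Embed $\mathrm{SL}_j(\mathbb R)$ in the lower right block, and let $P$ be the projection onto the vectors fixed by $\mathrm{SO}(j)$. The invariance of $\nu_{j,H}$ gives $\mathbb E\,\pi(\widehat T)=\mathbb E\,P\pi(\widehat T)P$. The scalar part of $T$ acts by a unitary operator that commutes with $P$. By (F1) and (F2),

$$\|\mathbb E\,\pi(\widehat T)\|\le\mathbb E\,\Xi_j(T)=\mathbb E\,\omega(X),$$

where $X$ is an $H\times j$ standard Gaussian matrix.

The $R_i(X)$ are independent with laws $\chi_{H-i+1}$. Take the exponents $b_i$ of dimension $j$, and put $n=H-(j-1)/2$, so that $H-i+1=n+b_i$. Let $\lambda$ be the logarithm of the gamma function. The moments of the chi distribution give

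$$\log\mathbb E\,\omega(X)=\sum_{i=1}^j\Big[\lambda\Big(\frac n2\Big)-\lambda\Big(\frac{n+b_i}2\Big)\Big]\le-\frac1{4H}\sum_{i=1}^jb_i^2=-\frac{j(j^2-1)}{48H}.$$

Here we used Taylor's formula, $\sum b_i=0$, and $\lambda''(y)\ge1/y\ge2/H$ for $0<y\le H/2$. By independence, $\mathbb E\,\Xi_k(B)\le\prod_\ell\|\mathbb E\,\pi(\widehat T_\ell)\|$, which proves the first bound.

Now let $j=1$ and $B_t=Ga_tG'$. The matrix $B_tB_{t'}^{-1}$ has eigenvalues $1$ and $e^{t-t'}$, so $q_k(B_t)\,q_k(B_{t'})\le e^{-|t-t'|}$. Hence the set $\{t:q_k(B_t)\ge e^{-y}\}$ has diameter at most $2y$. It follows that $\int q_k(B_t)^{1/4}\,\mathrm dt\le8$. Fact (F3) and Lemma A.3 give the second bound. ∎

### A.3 Dependence

From now on, $\Gamma$ is a $d\times k$ standard Gaussian matrix independent of $J$. Conditioning successively on $\mathcal F$, on $\Gamma$ and on $(G_\ell)$ shows that Lemmas A.4 and A.6 hold with $J\Gamma$ in place of $B$.

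All quantities below are scale invariant, so we normalize $\|J\|_F=1$. Write $p_i=\sigma_i^2$ and $\eta=\sum_ip_i^2$. Given $J$,

$$\Gamma^\top J^\top J\Gamma=\sum_ip_i\gamma_i\gamma_i^\top,\qquad\gamma_i\ \text{i.i.d. }\mathcal N(0,I_k).\tag{9}$$

For the statements on $\tau$, we first replace $J$ by $\Sigma_{L+1}^{1/2}J$, which also has the form (4). Given $J$, the two gradients are then positive multiples of independent vectors with coordinates $\sqrt{p_i}\,z_i$ in the right singular basis, where the $z_i$ are i.i.d. $\mathcal N(0,1)$.

**Proof of Theorem 2.1.** Take $r=1$, $k=2$ and $0<s\le1/2$. By the Cauchy–Binet formula, the determinant of (9) is

$$\sum_{i<i'}p_ip_{i'}\det(\gamma_i,\gamma_{i'})^2 .$$

Given $J$, its mean is $1-\eta\ge1-p_1=\delta(J)^2$. Each squared determinant has mean $2$ and second moment $24$, so the $L^2$ norm of the sum is at most $\sqrt6$ times its mean. By the Paley–Zygmund inequality, the sum is at least $\delta(J)^2/2$ with probability at least $1/24$. By Markov's inequality, the trace of (9) exceeds $96$ with probability at most $1/48$.

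Thus $q_2(J\Gamma)\ge c\,\delta(J)$ with conditional probability at least $1/48$. Lemma A.4 gives

$$\mathbb E\,\delta(J)^s\le\frac C{s\sqrt\beta}.\tag{10}$$

Suppose next that $p_1\ge1/2$. The sine of the angle between one gradient and the first singular direction is at most

$$\sqrt2\,\Big(\sum_{i\ge2}p_iz_i^2\Big)^{1/2}\Big/|z_1| .$$

The $s$-th moment of this quantity is at most $C\delta(J)^s$, because $\mathbb E|z_1|^{-1/2}<\infty$. Since $\sin\theta$ is at most the sum of two such sines,

$$\mathbb E[\sin^s\theta\mid J]\le C\delta(J)^s .$$

This bound is trivial when $p_1<1/2$. By (3),

$$1-|\tau|=\tfrac2\pi\min(\theta,\pi-\theta)\le\sin\theta .$$

So (10) also holds with $1-|\tau|$ in place of $\delta(J)$. Markov's inequality with $s=1/(2R)$ gives both tail bounds. The choice $s=1/2$ gives the bound on $\mathbb E|\tau|$. ∎

**Proof of Theorem 2.2.** Take $r=1$ and $k\ge3$, and let $\bar\eta=\min(\eta,48/k^3)$. We first show that

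$$\mathbb E[1-\Xi_k(J\Gamma)\mid J]\le\Big(1+\frac C{\sqrt k}\Big)\frac{k^3}{48}\,\bar\eta .\tag{11}$$

This is trivial if $\eta\ge48/k^3$. Otherwise, write (9) as $I+\Theta$. With expectations taken given $J$,

$$m:=\mathbb E\|\Theta\|_F^2=k(k+1)\eta\le96/k .$$

Each entry of $\Theta$ is a Gaussian polynomial of degree two. By hypercontractivity, its $L^4$ norm is at most three times its $L^2$ norm. Hence $\mathbb E\|\Theta\|_F^4\le81m^2$.

The event $\|\Theta\|_F>1/2$ has probability at most $4m$. Outside it, $\|\log(I+\Theta)\|_F\le\|\Theta\|_F+\|\Theta\|_F^2$. Applying Lemma A.5 to $X=\frac12\log(I+\Theta)$ bounds the left side of (11) by

$$4m+\frac k{48}\,m\,(1+9\sqrt m)^2 .$$

This proves (11). Combining it with Lemma A.6 for $j=k-1$, we obtain

$$\Big(1+\frac C{\sqrt k}\Big)\frac{k^3}{48}\,\mathbb E\bar\eta\ge1-\exp\Big(-\frac{k(k-1)(k-2)}{48}\,\beta\Big).\tag{12}$$

It remains to pass from $\eta$ to $\tau$. Given $J$, the second moment matrix of a normalized gradient is diagonal in the singular basis. By the Cauchy–Schwarz inequality, its entries satisfy

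$$\mathbb E\,\frac{p_iz_i^2}{\sum_np_nz_n^2}\ge\frac{p_i}{\mathbb E\big[z_i^2\sum_np_nz_n^2\big]}=\frac{p_i}{1+2p_i}.$$

The two normalized gradients are conditionally independent, and $p_i\le\sqrt\eta$. Therefore

$$\mathbb E[\tau^2\mid J]\ge\frac4{\pi^2}\,\mathbb E[\cos^2\theta\mid J]\ge\frac4{\pi^2}\frac{\eta}{(1+2\sqrt\eta)^2}\ge\frac4{\pi^2}\frac{\bar\eta}{(1+2\sqrt{\bar\eta})^2}.\tag{13}$$

With $k=3$, (12) and (13) give the first claim. For general $k$, they give

$$\mathbb E\tau^2\ge\frac4{\pi^2}\,\beta\,\big(1-Ck^{-1/2}-Ck^3\beta\big).$$

For $\beta\le1$, choose $k=\lceil\beta^{-2/7}\rceil+2$. For $\beta>1$, the second claim is trivial. ∎

**Proof of Theorem 2.3.** We claim that

$$\mathbb P\big(q_k(J\Gamma)\ge c\,q_k(J)\,\big|\,J\big)\ge e^{-Ck^2}.\tag{14}$$

We may assume $p_k>0$. Split the sum (9) into two independent parts: $Y_1$ over $i\le k$, and $Y_2$ over $i>k$.

Let $\Gamma_1$ be the $k\times k$ matrix with rows $\gamma_1,\dots,\gamma_k$. Since $\mathbb E\|\Gamma_1\|\le2\sqrt k$, we have $\mathbb P(\|\Gamma_1\|\le3\sqrt k)\ge1/3$. Shifting a symmetric set by a vector $y$ multiplies its Gaussian measure by at least $e^{-|y|^2/2}$. Hence

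$$\mathbb P\big(\|\Gamma_1-4\sqrt k\,I\|\le3\sqrt k\big)\ge e^{-8k^2}/3 .$$

On this event, $kp_kI\preceq Y_1\preceq49kp_1I$.

Let $t=\sum_{i>k}p_i$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of size at most $9^k$. With probability at least $1/2$,

$$\|Y_2-tI\|\le C\big(\sqrt{kp_kt}+kp_k\big)\le t/2+C'kp_k .$$

On the intersection of the two events, the largest eigenvalue of $Y_1+Y_2$ is at most $C(kp_1+t)$. The smallest is at least

$$kp_k+(t/2-C'kp_k)_+\ge c(kp_k+t).$$

Their ratio is at least $c\,p_k/p_1$, which proves (14).

By (14) and Lemma A.5,

$$\mathbb E\,q_k(J)^{k^2/8}\le e^{Ck^2}\,\mathbb E\,\Xi_k(J\Gamma).$$

If $k\ge N+3$, then $j\ge2$ and $k^2/8\ge1$. Lemma A.6 and Jensen's inequality give the first claim. If $k=N+2$, then $j=1$. Lemma A.6 and Markov's inequality give the second. ∎

### A.4 Corollaries

**Proof of Corollary 2.1.** By Theorem 2.1, $|\tau|\to1$ in probability. Changing the sign of the weights of $\tilde g$ preserves the prior and changes the sign of $\tau$. By (3), $\rho$ is a continuous odd function of $\tau$ that equals $1$ at $\tau=1$. ∎

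**Proof of Corollary 2.2.** If $k\ge2N+3$, then $j\ge2$ and $j\ge k/2$, so $j(j^2-1)\ge3k^3/32$. Theorem 2.3 gives the first bound. For the second, use $q_k^2\le1$ for $k\le2N+2$ and $q_k^2\le q_k$ for larger $k$, and sum the geometric series. ∎

### A.5 Examples

**Proof of Proposition 3.1.** Apply a standard Gaussian matrix with $H>3$ rows to two vectors at angle $\theta$. The angle $\theta'$ between their images satisfies

$$\cot\theta'\overset{d}{=}\frac{\chi_H\cot\theta+z}{\chi_{H-1}},$$

where $\chi_H$, $\chi_{H-1}$ and $z\sim\mathcal N(0,1)$ are independent. Hence

$$\mathbb E\cot^2\theta'=\frac H{H-3}\Big(\cot^2\theta+\frac1H\Big).$$

The two gradients are obtained from an orthogonal pair by applying independent Gaussian matrices with $H_L,\dots,H_1,d$ rows. Their angle therefore satisfies $\mathbb E\cot^2\theta\le(1+o(1))(\beta+1/d)$. Finally, $|\tau|\le\frac2\pi|\cot\theta|$. ∎

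**Proof of Proposition 3.2.** Write $H$ for the common width, and take $\alpha_0=1$. The derivative of $\phi_\ell$ at $g$ is $|g|^{\alpha_\ell-1}$ times the map that multiplies the direction of $g$ by $\alpha_\ell$ and fixes $g^\perp$.

At each layer, express the Jacobian in an orthonormal basis of its range that starts with $h^{(\ell)}/|h^{(\ell)}|$. Applying Gram–Schmidt to the Gaussian image of this basis shows that $q_2(J)=q_2(B_L\cdots B_1)$, where

$$B_\ell=\begin{pmatrix}\alpha_\ell&\alpha_\ell\xi_\ell\\0&\zeta_\ell\end{pmatrix}.$$

The pairs $(\xi_\ell,\zeta_\ell)$ are i.i.d. copies of $(z,\chi_{H-1})/\chi_H$, with the same three independent variables as above. Their law does not depend on the exponents.

Let $\alpha=\exp(\mathbb E\log\zeta_1)$. Choose $\alpha_1=M\alpha$, $\alpha_L=\alpha/M$, and $\alpha_\ell=\alpha$ for $1<\ell<L$. Conjugation by $\operatorname{diag}(M,1)$ divides the upper right entry of a triangular matrix by $M$. So, as $M\to\infty$,

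$$\alpha^{-L}B_L\cdots B_1\longrightarrow\begin{pmatrix}1&0\\0&e^{V}\end{pmatrix}\begin{pmatrix}1&\xi_1\\0&\zeta_1/\alpha\end{pmatrix},\qquad V=\sum_{\ell=2}^L\log\frac{\zeta_\ell}\alpha .$$

Fix $M$ so large that $q_2(B_L\cdots B_1)$ is at least half of its limit, outside an event of probability $1/L$. The second factor of the limit is independent of $V$. It satisfies $q_2\ge c$ with probability at least $1/2$, uniformly in $H\ge2$.

The summands of $V$ are centered, with variance of order $1/H$ and third absolute moment $O(H^{-3/2})$. For $R\le\sqrt\beta$, the Berry–Esseen theorem gives

$$\mathbb P(|V|\le R/2)\ge\frac{cR}{\sqrt\beta}-\frac C{\sqrt L}.$$

Since $L\ge\beta$, for a large enough $R_0$ and all $R_0\le R\le\sqrt\beta$ we obtain

$$\mathbb P\big(q_2(J)\ge ce^{-R/2}\big)\ge cR/\sqrt\beta .$$

Given $J$, we have $\sin\theta\ge q_2(J)\sin\theta_0$, where $\theta_0$ is the angle between two independent standard Gaussian vectors of the plane. So $1-|\tau|\ge\frac2\pi\sin\theta\ge c\,q_2(J)$ with conditional probability at least $1/2$. Enlarging $R_0$ so that $ce^{-R/2}\ge e^{-R}$ for all $R\ge R_0$ completes the proof. ∎
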